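# Pilot-Free Stabilization over Stationary Rayleigh Fading: A Szegő Dichotomy and the First-Order Control Capacity of Unimodal Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that acts through an unobserved fading link can learn the channel only from the response of the plant. We ask which unstable plants such a *pilot-free* controller can stabilize in mean square, when the fading is stationary Rayleigh with Doppler spectral density $f\not\equiv0$. The answer is governed by $D(f)$, the mean absolute deviation of $\log f$ from its median.

Even with exact knowledge of all past fading, a scalar plant with pole $a$ is stabilizable only if $\log|a|^2\le D(f)+0.58$. If the spectrum is absolutely continuous and unimodal, with dynamic range at most $e^L$, a pilot-free controller attains this bound up to $O(\log^3L)$. For a bounded spectrum that fills a band of relative width $\mu$ above a white floor $\varepsilon\to0$, the threshold is asymptotic to $\min(\mu,1-\mu)\log(1/\varepsilon)$. Linear feedback phase-matched to the minimum mean-square error (MMSE) prediction from the exact past fading attains only $\mu(1-\mu)\log(1/\varepsilon)$.

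For arbitrary spectra, we determine the scalar threshold within a factor of two, up to a logarithmic term. Over independent subcarriers, all stabilizable vector plants can be stabilized without pilots if and only if $\log f$ is not integrable.

## I. Introduction

### A. Background

In a wireless networked control system, the actuator receives each command multiplied by a fading gain. If nothing is known about the phase of this gain, the command is useless, so the channel is normally measured with pilots. Tang, Li, Stavrou and Kountouris [1] observed that every state transition already carries information about the gain. For Gauss–Markov fading, they proposed a pilot-free design in which a Kalman filter predicts the channel from the state history and a Riccati-type law acts on the prediction.

The limits of this idea remain open. The stability theorem of [1] assumes that a channel-indexed Riccati equation has a positive definite solution. When the predicted gain is zero, that equation reads $\mathbf P=\mathbf Q+\mathbf A^T\mathbf P\mathbf A$ with $\mathbf Q\succ0$, which forces $\mathbf A$ to be stable. This leads to the following question: *Which unstable plants can be stabilized without pilots, and is MMSE channel prediction the right way to do it?*

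### B. Prior Art

Stabilization under memoryless multiplicative noise has a well-developed theory, which includes the uncertainty threshold principle [2] and Elia's analysis of fading networks [3]. The closest earlier work is that of Ranade and Sahai [4]. They defined the *control capacity* of an actuation channel and computed it for independent and identically distributed (i.i.d.) gains. A vector extension appears in [5].

Other models relax different assumptions. The colored noise of [6] is a random impulse response that is uncorrelated across input instants. In [7] the transceivers know the fading. Adaptive stabilizability has been characterized for hidden Markov parameters with finitely many values [8], [9]. Performance gaps of certainty-equivalent control under action-dependent observations are studied in [10]. None of these works gives a stabilizability threshold in terms of a Doppler spectrum.

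In information theory, Lapidoth [11] showed that the high-SNR Shannon capacity of noncoherent Gaussian fading depends on whether the fading can be predicted perfectly. The same distinction appears in Theorem 4 below. Our device of bounding the inputs away from zero, so as to obtain a noisy prediction problem, also follows [11]. Our predictor borrows the halving algorithm [12], chaining over scales [13], and the exponentially tilted Gaussian models of risk-sensitive control [14].

### C. Main Contributions

1) **A spectral formula for the control capacity.** We prove that $D(f)$ bounds the capacity up to Euler's constant, even with ideal delayed pilots (Theorem 1). For scalar plants and unimodal spectral densities of dynamic range at most $e^L$, a pilot-free controller comes within $O(\log^3L)$ of this bound (Theorem 2). For spectra $e^{L\psi}$ with a fixed nonconstant shape $\psi$, the main term $D(f)$ grows linearly in $L$.

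2) **Failure of MMSE-based design.** For band-limited fading above a vanishing white floor, we find the first-order capacity of linear feedback matched to the ideal MMSE prediction (Theorem 3). It loses a constant fraction of the capacity, namely one half when $\mu=1/2$.

3) **General spectra and vector plants.** For every spectrum with a nonzero absolutely continuous part, we bound the scalar capacity within a factor of two, up to a logarithmic term. We also determine exactly when all stabilizable plants can be stabilized over independent subcarriers (Theorem 4).

*Notation:* Logarithms are natural, $\log^+=\max(\log,0)$, and $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g$. Euler's constant is $\gamma<0.58$, and $c$ denotes an absolute constant that may change from line to line. We write $y_0^k=(y_0,\dots,y_k)$, $\operatorname{rad}(\mathbf A)$ for the spectral radius, and $\boldsymbol\Gamma_I$ for a principal submatrix. A function on the circle is *unimodal* if each of its superlevel sets is an arc, possibly empty or the whole circle.

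## II. System Model

### A. Dynamic Plant and Fading Channel

We use the OFDM model of [1], with a general Doppler spectrum:
$$\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf B\mathbf H_k\mathbf u_k+\mathbf w_k,\qquad \mathbf H_k=\operatorname{Diag}(h_{1,k},\dots,h_{N,k}).\tag{1}$$
Here $\mathbf x_0\sim\mathcal{CN}(0,\sigma_x^2\mathbf I)$ with $\sigma_x>0$. The noise $\mathbf w_k\sim\mathcal{CN}(0,\mathbf W)$ is i.i.d. and includes the receiver noise. The initial state, the noise and the fading are independent.

The $N$ subcarrier gains are independent copies of a zero-mean, circularly symmetric, stationary Gaussian process $(h_k)$. The absolutely continuous part of its spectral measure has density $f$. We assume throughout that $f$ is not almost everywhere zero. A singular part is allowed unless it is explicitly excluded.

### B. Pilot-Free and Pilot-Aided Policies

A policy is *pilot-free* if $\mathbf u_k$ is a Borel function of $\mathbf x_0^k$. It is *pilot-aided* if $\mathbf u_k$ may also depend on $\mathbf H_0^{k-1}$ and on independent randomization. The second class models noiseless pilots that are reported with a delay of one slot.

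A policy *stabilizes* the plant if
$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\big[\|\mathbf x_k\|^2+\|\mathbf u_k\|^2\big]<\infty .\tag{2}$$
This is equivalent to finiteness of the quadratic cost in [1]. The transmit power must be finite, but no particular budget is prescribed.

## III. Control Capacity of a Fading Link

### A. Problem Formulation

Consider the scalar plant $x_{k+1}=ax_k+h_ku_k+w_k$. Following [4], the *control capacity* of a class of policies is the supremum of all $C$ such that every plant with $\log|a|^2<C$ is stabilized by some policy in the class.

**Problem 1 (Control Capacity).** Determine the capacities $C_{\rm pf}\le C_{\rm pa}$ of the pilot-free and pilot-aided policies.

Call a policy *MMSE-matched* if
$$u_k=-a\,\kappa_k\,\overline{\widehat h_k}\,x_k,\qquad \widehat h_k=\mathbb E[h_k\mid h_0^{k-1}],\tag{3}$$
where $\kappa_k$ is any real Borel function of $h_0^{k-1}$. The scalar control law of [1] has this form, whatever its Riccati kernel, when its predictor is given the exact past fading.

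**Problem 2 (MMSE-Matched Control).** Determine the capacity $C_{\rm mmse}$ of the policies (3).

The answers involve the one-step prediction error $\sigma^2=\exp\langle\log f\rangle$ and the quantities
$$D(f)=\inf_{s>0}\big\langle|\log(f/s)|\big\rangle,\qquad D_+(f)=\big\langle\log^+(f/\sigma^2)\big\rangle .\tag{4}$$
Both are infinite if $\sigma=0$. Otherwise the infimum is attained at a median of $f$. Moreover $D_+=\langle\log^+(\sigma^2/f)\rangle$, which gives $D/2\le D_+\le D<\infty$.

### B. Solution to Problem 1

**Fundamental limit.** The converse holds for vector plants as well.

**Theorem 1 (Converse).** *If a pilot-aided policy stabilizes (1), then*
$$2\log\operatorname{rad}(\mathbf A)\le N D(f)+\gamma .$$

*Proof:* See Appendix B.

**Theorem 2 (Pilot-Free Achievability).** *Suppose that the spectral measure is absolutely continuous and $f\le\bar f$, where $\bar f$ is positive and unimodal, $\sup\bar f\le e^L\inf\bar f$, and $L\ge2$. Then*
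$$C_{\rm pf}\ge D(\bar f)-\langle\log(\bar f/f)\rangle-c\log^3L .$$
*In particular, if $f$ itself is positive and unimodal with $\sup f\le e^L\inf f$, then*
$$D(f)-c\log^3L\;\le\;C_{\rm pf}\;\le\;C_{\rm pa}\;\le\;D(f)+\gamma .\tag{5}$$

*Proof:* See Appendix E.

**Remark 1 (Why the Median Appears).** The following heuristic explains (5). The second moment of the state is dominated by long fades. A fade of power $s$ and length $n$ has probability roughly $\exp(-n\langle\log^+(f/s)\rangle)$. During the fade, the channel behaves as if its spectrum were $\min(f,s)$. A predictor tuned to this *clipped* spectrum reduces $\log|x_k|^2$ by about $\langle\log^+(s/f)\rangle$ per slot. The two exponents add up to $\langle|\log(f/s)|\rangle$, which is smallest at the median. The difficulty is that the depth of the fade is unknown and changes with time.

**Implicit channel measurements.** The first step toward Theorem 2 shows that the plant can serve as a channel sensor of any fixed accuracy.

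**Lemma 1 (Reduction to Noisy Prediction).** *Let $\mathbf B$ have full column rank and fix $\eta>0$. Put $y_{i,k}=h_{i,k}+z_{i,k}$, where the $z_{i,k}\sim\mathcal{CN}(0,\eta)$ are i.i.d. and independent of the fading. Suppose that uniformly bounded Borel gains $\mathbf K_k=\mathbf K_k(\mathbf y_0^{k-1})$ satisfy*
$$\mathbb E\big\|(\mathbf A+\mathbf B\mathbf H_{j+l-1}\mathbf K_{j+l-1})\cdots(\mathbf A+\mathbf B\mathbf H_j\mathbf K_j)\big\|^2\le M\lambda^l\quad\text{for all } j,l\ge0,$$
*for some $M<\infty$ and $\lambda<1$. Then a pilot-free policy stabilizes (1).*

*Proof:* See Appendix C.

For a scalar plant we take $K_k=-ag_k$, where $g_k$ is built from a prediction $\widehat y_k$ and a constant $r>0$. The Cauchy–Schwarz inequality gives
$$g_k=\frac{\overline{\widehat y_k}}{r^2+|\widehat y_k|^2}\quad\Longrightarrow\quad|1-g_kh_k|^2\le\frac{r^2+|h_k-\widehat y_k|^2}{r^2+|\widehat y_k|^2}.\tag{6}$$
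The predictor should therefore make the expected *product* of these ratios small.

**Predictor and algorithm implementation.** We work on a block of $n$ slots, with $\theta_k=2\pi k/n$. Let $\mathbf T$ be the circulant matrix with eigenvalue $t_j$ on the vector $(e^{\mathrm ij\theta_k})_k$. Assume that
$$1\le t_j\le e^\ell,\qquad \ell\ge1,\qquad n\ge8\ell,\qquad t_0\le\dots\le t_{j_*}\ge\dots\ge t_{n-1},\tag{7}$$
where the last condition is required only after a cyclic relabeling. Set
$$R=ne^{\ell/2},\qquad J=\lceil\log_2\ell\rceil,\qquad V=9n\log(2n),\qquad\delta=\frac{\log 2}{2^{J+2}-2}.$$

A *fade profile* $\mathbf v\in\mathbb R^n$ defines the Gaussian model $\mathcal{CN}(0,\mathbf Q_{\mathbf v})$, where
$$\mathbf Q_{\mathbf v}=\big(\mathbf T^{-1}+\operatorname{Diag}(e^{-v_0},\dots,e^{-v_{n-1}})\big)^{-1}.$$
Let $m_{\mathbf v,k}$ and $\rho^2_{\mathbf v,k}$ be the conditional mean and variance of $y_k$ given $y_0^{k-1}$ in this model. For $0\le\nu\le J$, let $\mathcal V_\nu$ be the set of profiles $2^\nu(\boldsymbol\alpha-\boldsymbol\beta)$, where $\boldsymbol\alpha$ and $\boldsymbol\beta$ are nondecreasing sequences in $\{0,\dots,\lceil V/2^\nu\rceil\}$.

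> **Algorithm 1: Fade-Adaptive Channel Prediction on One Block**
>
> **Initialization:** For each $\nu$ and each $\mathbf v\in\mathcal V_\nu$, create an expert with weight $\pi_{\nu,\mathbf v}=1/((J+1)|\mathcal V_\nu|)$.
>
> **For** $k=0,\dots,n-1$:
>
> 1. Each expert announces the closed disc $\mathcal D_{\mathbf v,k}$ with center $m_{\mathbf v,k}$ and radius $2n\rho_{\mathbf v,k}$.
> 2. **Prediction:** Choose $\widehat y_k$ to maximize $\sum_{\nu,\mathbf v}\pi_{\nu,\mathbf v}\big[\mathbf 1\{z\in\mathcal D_{\mathbf v,k}\}+\delta\log(1+|z|^2)\big]$ over $|z|\le R$.
> 3. **Update:** Observe $y_k$, and multiply $\pi_{\nu,\mathbf v}$ by $1+\mathbf 1\{y_k\in\mathcal D_{\mathbf v,k}\}-\mathbf 1\{\widehat y_k\in\mathcal D_{\mathbf v,k}\}$.

The objective in step 2 is jointly upper semicontinuous in $z$, the weights and the centers, so the maximizer can be chosen Borel [15, Prop. 7.33]. The logarithmic term discourages small predictions, which would produce large gains.

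**Lemma 2 (Performance of Algorithm 1).** *Under (7), if $\mathbf y\sim\mathcal{CN}(0,\mathbf T)$, then*
$$\mathbb E\prod_{k=0}^{n-1}\frac{1+|y_k-\widehat y_k|^2}{1+|\widehat y_k|^2}\le\exp\Big(-\inf_{s>0}\sum_j|\log(t_j/s)|+cn\log^3n\Big).$$

*Proof:* See Appendix D.

### C. Solution to Problem 2

We solve Problem 2 to first order for band-limited fading with a small white component.

**Theorem 3 (Suboptimality of MMSE Matching).** *Let $f_0\ge0$ be bounded and vanish outside an arc $E$ of length $2\pi\mu$, where $0<\mu<1$. Assume that $\log f_0$ is integrable on $E$. For the absolutely continuous spectrum $f=f_0+\varepsilon$, as $\varepsilon\to0$,*
$$C_{\rm pf},\ C_{\rm pa}=\min(\mu,1-\mu)\log\tfrac1\varepsilon+O\big((\log\log\tfrac1\varepsilon)^3\big),$$
$$C_{\rm mmse}=\mu(1-\mu)\log\tfrac1\varepsilon+O\big(\log\log\tfrac1\varepsilon\big).$$
*The implied constants depend on $f_0$.*

*Proof:* See Appendix F.

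When $\mu=1/2$, pilot-free control reaches $|a|=\varepsilon^{-1/4+o(1)}$, whereas MMSE-matched control stops at $|a|=\varepsilon^{-1/8+o(1)}$. No choice of the real gains $\kappa_k$ removes the loss. The MMSE predictor is tuned to typical channel behavior, while stability is decided during fades.

## IV. Extensions to General Spectra and Vector Plants

The next result needs no assumption on the shape of the spectrum.

**Theorem 4 (Szegő Dichotomy).** *Consider the model of Section II.*

*(a) If $\sigma>0$, then $C_{\rm pf}\ge D_+-\log(2+D_+)-c$. Hence*
$$\tfrac12D(f)-\log(2+D(f))-c\le C_{\rm pf}\le C_{\rm pa}\le D(f)+\gamma .$$

*(b) The following are equivalent:*

1. *Every plant with $(\mathbf A,\mathbf B)$ stabilizable is stabilized by some pilot-free policy.*
2. *Every such plant is stabilized by some pilot-aided policy.*
3. $\langle\log f\rangle=-\infty$.

*Proof:* See Appendix G.

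## V. Examples

**Gauss–Markov fading.** Here $f\propto|1-\alpha e^{\mathrm i\omega}|^{-2}$ with $|\alpha|<1$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$D(f)\le\Big(2\sum_{k\ge1}\alpha^{2k}/k^2\Big)^{1/2}\le\pi/\sqrt3 .$$
Theorem 1 therefore rules out every scalar plant with $|a|>3.4$. This holds however close $\alpha$ is to one, although the relative prediction error $1-\alpha^2$ tends to zero.

**Clarke fading.** Let $f_D$ be the maximum Doppler frequency and $T_s$ the slot length. If $0<f_DT_s<1/2$, the spectrum vanishes on an arc. By Theorem 4, every stabilizable plant can then be stabilized without pilots. Thus the customary Gauss–Markov fit $\alpha=J_0(2\pi f_DT_s)$ turns an infinite control capacity into a bounded one.

**Gaussian-shaped spectrum.** Let $f(\omega)=e^{-\omega^2/(2\beta^2)}$ on $[-\pi,\pi]$. The median is attained at $|\omega|=\pi/2$, and (5) gives $C_{\rm pf}=\pi^2/(8\beta^2)+O(\log^3(1/\beta))$ as $\beta\to0$.

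## VI. Conclusions and Future Work

For scalar plants and unimodal Doppler densities of finite dynamic range, the control capacity is the mean absolute deviation of the log-spectrum, up to the error in (5). Delayed pilots can improve it only by that error, whereas MMSE matching can cost half of it. Szegő's condition decides whether the fading restricts the class of stabilizable plants at all.

We do not know whether (5) extends to spectra with several modes or with unbounded peaks. For these, Theorem 4 leaves a factor of two. Sharp thresholds for vector plants also remain open. Finally, Algorithm 1 uses at least exponentially many experts in the block length, so an efficient version would be valuable.

## Appendix

### A. Standard Facts

**(F1)** (Szegő–Kolmogorov [16].) Consider a stationary sequence whose spectral measure has absolutely continuous part $g$. The error of linear prediction from $k$ past samples decreases to $\exp\langle\log g\rangle$. Consequently, the covariance matrix of any $l$ distinct samples has determinant at least $e^{l\langle\log g\rangle}$. For $n$ consecutive samples, $\frac1n\log\det\to\langle\log g\rangle$.

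**(F2)** If $0\prec\boldsymbol\Sigma\preceq\boldsymbol\Sigma'$, the density of $\mathcal{CN}(0,\boldsymbol\Sigma)$ is at most $\det\boldsymbol\Sigma'/\det\boldsymbol\Sigma$ times that of $\mathcal{CN}(0,\boldsymbol\Sigma')$.

**(F3)** $\det(\boldsymbol\Gamma+\operatorname{Diag}(s_k))=\sum_I\det\boldsymbol\Gamma_I\prod_{k\notin I}s_k$.

**(F4)** Under $\mathcal{CN}(0,\mathbf Q)$ with $\mathbf Q\succ0$, let $m_k$ and $\rho_k^2$ be the conditional mean and variance of $y_k$ given $y_0^{k-1}$. Then $\prod_k\rho_k^2=\det\mathbf Q$ and $\mathbf y^H\mathbf Q^{-1}\mathbf y=\sum_k|y_k-m_k|^2/\rho_k^2$. Each $\rho_k^2$ is monotone and homogeneous in $\mathbf Q$.

We also use the inequality $1+|\alpha+\beta|^2\le2(1+|\alpha|^2)(1+|\beta|^2)$ repeatedly.

### B. Proof of Theorem 1

We may assume that $D(f)<\infty$ and $\operatorname{rad}(\mathbf A)>0$. Take a unit vector $\mathbf e$ with $\mathbf e^H\mathbf A=a\mathbf e^H$ and $|a|=\operatorname{rad}(\mathbf A)$. Put
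$$X_k=\sigma_x^{-2}\,\mathbb E\big[\mathbf e^H\mathbf x_k\,\overline{\mathbf e^H\mathbf x_0}\;\big|\;\mathbf H_0,\mathbf H_1,\dots\big].$$
The input $\mathbf u_k$ is square integrable. It depends only on $\mathbf H_0^{k-1}$ and on variables independent of the fading. Hence
$$X_0=1,\qquad X_{k+1}=aX_k+\sum_iU_{i,k}h_{i,k},$$
where the $U_{i,k}$ are functions of $\mathbf H_0^{k-1}$. By Cauchy–Schwarz and (2), $\mathbb E|X_n|^2=O(n)$.

Let $\mathbf T\succ0$ be the covariance of $h_0^{n-1}$. Fix $s>0$ and put $\mathbf Q=2(\mathbf T^{-1}+\mathbf I/s)^{-1}$. Let $\mathbb Q$ be the law under which the subcarriers are independent $\mathcal{CN}(0,\mathbf Q)$ vectors. Its relative entropy with respect to the true law is $N\mathcal K$, where
$$\mathcal K=\operatorname{Tr}(\mathbf T^{-1}\mathbf Q)-n+\log\det\mathbf T-\log\det\mathbf Q .$$
Jensen's inequality gives $\mathbb E_{\mathbb Q}\log Y\le\log\mathbb EY+N\mathcal K$ for $Y\ge0$. Taking $Y=1+|X_k|^2$ shows that $\log^+|X_k|$ is $\mathbb Q$-integrable.

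For $v\sim\mathcal{CN}(0,1)$, we claim that
$$\mathbb E\log|\alpha+\beta v|^2\ge\log(|\alpha|^2+|\beta|^2)-\gamma .\tag{8}$$
It suffices to take $\beta=1$. With $t=|\alpha|^2$, averaging over the phase of $v$ turns the left side into $\mathbb E\log\max(t,|v|^2)$. This equals $-\gamma$ at $t=0$, and its derivative is $(1-e^{-t})/t\ge1/(1+t)$. The claim follows.

Under $\mathbb Q$ and given the past, the $h_{i,k}$ are independent $\mathcal{CN}(m_{i,k},\rho_k^2)$. Thus $X_{k+1}$ has the form $\alpha+\beta v$, with
$$\alpha=aX_k+\sum_iU_{i,k}m_{i,k},\qquad|\beta|^2=\rho_k^2\sum_i|U_{i,k}|^2 .$$
By Cauchy–Schwarz,
$$|aX_k|^2\le(|\alpha|^2+|\beta|^2)\prod_i\big(1+|m_{i,k}|^2/\rho_k^2\big).$$
Since $\mathbb E_{\mathbb Q}|m_{i,k}|^2=Q_{kk}-\rho_k^2$, inequality (8), Jensen's inequality and (F4) yield
$$\mathbb E_{\mathbb Q}\log|X_n|^2\ge n(\log|a|^2-\gamma)-N\Big(\sum_k\log Q_{kk}-\log\det\mathbf Q\Big).$$

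Now use $\log Q_{kk}\le\log s+Q_{kk}/s-1$ and $\operatorname{Tr}((\mathbf T^{-1}+\mathbf I/s)\mathbf Q)=2n$. We obtain
$$\log\mathbb E|X_n|^2\ge n(\log|a|^2-\gamma)-N\log\frac{\det(\mathbf T+s\mathbf I)^2}{(4s)^n\det\mathbf T}.$$
Dividing by $n$ and applying (F1) gives
$$\log|a|^2\le\gamma+N\Big\langle\log\frac{(f+s)^2}{4fs}\Big\rangle\le\gamma+N\langle|\log(f/s)|\rangle .$$
Taking the infimum over $s$ completes the proof. ∎

### C. Proof of Lemma 1

*A source of randomness.* Let $\vartheta$ be the phase of the first entry of $\mathbf x_0$. Multiplying all states, inputs and noises by $e^{-\mathrm i\vartheta}$ preserves (1) and all norms. By circular symmetry, the rotated noise has the original law. Moreover $\vartheta$ is uniform, and $\vartheta$, the rotated initial state, the rotated noise and the fading are independent. We work in the rotated coordinates and generate i.i.d. vectors $\boldsymbol\zeta_k\sim\mathcal{CN}(0,\mathbf I)$ as Borel functions of $\vartheta$.

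*The policy.* Let $\mathbf B^\dagger$ be a left inverse of $\mathbf B$. Choose $\Delta>0$ with $\|\mathbf B^\dagger\mathbf W\mathbf B^{\dagger H}\|\le\eta\Delta^2$. Obtain $\mathbf u_k$ from $\mathbf K_k\mathbf x_k$ by replacing every entry of modulus below $\Delta$ with $\Delta$. Then
$$\operatorname{Diag}(\mathbf u_k)^{-1}\mathbf B^\dagger(\mathbf x_{k+1}-\mathbf A\mathbf x_k)=(h_{i,k})_i+\operatorname{Diag}(\mathbf u_k)^{-1}\mathbf B^\dagger\mathbf w_k .$$
The last term has a known conditional covariance $\boldsymbol\Sigma_k\preceq\eta\mathbf I$. The controller adds $(\eta\mathbf I-\boldsymbol\Sigma_k)^{1/2}\boldsymbol\zeta_k$ and calls the result $\mathbf y_k$.

Condition on the whole fading process, the rotated initial state, $\mathbf w_0^{k-1}$ and $\boldsymbol\zeta_0^{k-1}$. The total noise in $\mathbf y_k$ is then $\mathcal{CN}(0,\eta\mathbf I)$. Hence the fading and the measurements have the joint law assumed in the lemma.

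*Stability.* The closed loop is $\mathbf x_{k+1}=(\mathbf A+\mathbf B\mathbf H_k\mathbf K_k)\mathbf x_k+\boldsymbol\xi_k$, where
$$\|\boldsymbol\xi_k\|\le2\Delta\sqrt N\,\|\mathbf B\|\,\|\mathbf H_k\|+\|\mathbf w_k\| .$$
Put $\boldsymbol\xi_{-1}=\mathbf x_0$. Then $\mathbf x_n=\sum_{l=0}^n\boldsymbol\Phi_l\boldsymbol\xi_{n-l-1}$, where $\boldsymbol\Phi_l$ is the product of the last $l$ closed-loop matrices. For $\boldsymbol\xi=\boldsymbol\xi_{n-l-1}$,
$$\mathbb E\|\boldsymbol\Phi_l\boldsymbol\xi\|^2\le(l+1)^2M\lambda^l+\big(\mathbb E\|\boldsymbol\Phi_l\|^4\big)^{1/2}\big(\mathbb E\big[\|\boldsymbol\xi\|^4;\,\|\boldsymbol\xi\|>l+1\big]\big)^{1/2}.$$
The gains are bounded, so Hölder's inequality and the Gaussian moments of $\mathbf H_k$ give $\mathbb E\|\boldsymbol\Phi_l\|^4\le e^{O(l\log(l+2))}$. Gaussian tails make the last factor $O(e^{-\beta l^2})$ for some $\beta>0$. Both bounds are uniform in $n$. Minkowski's inequality now gives $\sup_n\mathbb E\|\mathbf x_n\|^2<\infty$, and the same follows for $\mathbf u_n$. ∎

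### D. Proof of Lemma 2

A cyclic relabeling of the frequencies multiplies $y_k$, $\widehat y_k$ and the discs at time $k$ by a common unimodular constant. We may therefore assume the ordering in (7).

Let $\mathcal G=\{\mathbf y:\mathbf y^H\mathbf T^{-1}\mathbf y\le n^2\}$. On this set $\|\mathbf y\|\le R$. Steps 1–3 are deterministic statements about a fixed $\mathbf y\in\mathcal G$. Let $p(\theta)=\sum_{j=0}^{n-1}p_je^{\mathrm ij\theta}$ satisfy $p(\theta_k)=y_k$, and define
$$\mathbf S=\operatorname{Diag}(1+|y_k|^2),\qquad s=\exp\langle\log(1+|p|^2)\rangle .$$
By Jensen's inequality and Parseval's identity, $s\le1+ne^\ell$.

**Step 1: A sampling inequality.** We claim that
$$\det(\mathbf T+\mathbf S)\ge(9n^3)^{-n}\prod_j(t_j+s).\tag{9}$$
Given $\boldsymbol\psi\in\mathbb C^n$, interpolate it with frequencies that start at the peak:
$$q(\theta)=\sum_{l=j_*}^{j_*+n-1}q_le^{\mathrm il\theta},\qquad q(\theta_k)=\psi_k .$$
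Extend $t_l$ periodically. Then $\boldsymbol\psi^H\mathbf T\boldsymbol\psi=n\sum_lt_l|q_l|^2$ and $\mathbf y^H\mathbf T^{-1}\mathbf y=n\sum_j|p_j|^2/t_j$.

Write $q\bar p=U+U'$, where $U$ collects the terms $q_l\bar p_je^{\mathrm i(l-j)\theta}$ with $0\le l-j<n$. Every other term has either $j_*\le l<j\le n-1$ or $0\le j\le l-n<j_*$. In both cases unimodality gives $t_j\le t_l$. Consequently
$$\sup|U'|\le\sum_l\sqrt{t_l}\,|q_l|\sum_j\frac{|p_j|}{\sqrt{t_j}}\le n\,(\boldsymbol\psi^H\mathbf T\boldsymbol\psi)^{1/2}.$$

Since $U$ has only $n$ consecutive frequencies, $\langle|U|^2\rangle=\frac1n\sum_k|U(\theta_k)|^2$. Two applications of the triangle inequality give
$$\langle|qp|^2\rangle^{1/2}\le\Big(\frac1n\sum_k|\psi_ky_k|^2\Big)^{1/2}+2\sup|U'| .$$
Together with $n\langle|q|^2\rangle=\|\boldsymbol\psi\|^2$, this yields
$$\boldsymbol\psi^H\mathbf T\boldsymbol\psi+n\big\langle|q|^2(1+|p|^2)\big\rangle\le9n^3\,\boldsymbol\psi^H(\mathbf T+\mathbf S)\boldsymbol\psi .$$
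In the unitary coordinates $\sqrt n\,q_l$, the left side has matrix $\operatorname{Diag}(t_l)+\boldsymbol\Gamma$, where $\boldsymbol\Gamma$ is Toeplitz with symbol $1+|p|^2$. By (F1), $\det\boldsymbol\Gamma_I\ge s^{|I|}$ for every $I$. Now (F3) gives (9).

**Step 2: An envelope of small variation.** By the Fejér–Riesz theorem and Jensen's formula,
$$1+|p(\theta)|^2=s\prod_{i=1}^{n-1}|1-\beta_ie^{\mathrm i\theta}|^2,\qquad|\beta_i|<1 .$$
Put $\tau=1-1/n$ and
$$\varphi_k=2+\log s+\sum_i\log|1-\tau\beta_ie^{\mathrm i\theta_k}|^2 .$$
This profile has three properties.

- It satisfies $e^{\varphi_k}\ge1+|y_k|^2$. Indeed $|1-\beta|\le|1-\tau\beta|/\tau$ for $|\beta|\le1$, and $\tau^{-(n-1)}\le e$.
- Its mean is at most $\log s+4$, because $\prod_k|1-\tau\beta e^{\mathrm i\theta_k}|=|1-(\tau\beta)^n|\le2$.
- Its variation $\sum_k|\varphi_{k+1}-\varphi_k|$ is at most $4n\log(2n)$. Indeed each summand varies by at most $4\log\frac{1+\tau}{1-\tau}$ around the circle.

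The last two properties and the bound on $s$ give $\varphi_0+\sum_k|\varphi_{k+1}-\varphi_k|\le V$. Thus $\boldsymbol\varphi$ is a difference of two nondecreasing sequences in $[0,V]$. Round the first up and the second down to multiples of $2^\nu$. This produces $\mathbf v^\nu\in\mathcal V_\nu$ with
$$\varphi_k\le v^\nu_k\le\varphi_k+2^{\nu+1}.\tag{10}$$

By (F3), the function $\mathbf v\mapsto\log\det\mathbf Q_{\mathbf v}^{-1}$ is convex and coordinatewise decreasing. It is also invariant under cyclic shifts. Averaging over the shifts of $\boldsymbol\varphi$ gives $\det\mathbf Q_{\boldsymbol\varphi}^{-1}\ge e^{-4n}\prod_j(1/t_j+1/s)$. Combining this with (9) and $ts/(t+s)^2\le e^{-|\log(t/s)|}$, we obtain
$$\frac{\det\mathbf Q_{\boldsymbol\varphi}}{\det(\mathbf T+\mathbf S)}\le(cn^3)^n\exp\Big(-\sum_j|\log(t_j/s)|\Big).\tag{11}$$

**Step 3: Aggregation of the experts.** The envelope depends on the whole block, but the causal Algorithm 1 competes with it. We claim that
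$$\prod_k\frac{1+|y_k-\widehat y_k|^2}{1+|\widehat y_k|^2}\le e^{cn\log^3n}\,\frac{\det\mathbf Q_{\boldsymbol\varphi}}{\det\mathbf S}.\tag{12}$$
Let $Z_k=\log\frac{1+|\widehat y_k|^2}{1+|y_k|^2}$ and $Z=\sum_kZ_k$. The point $z=y_k$ is feasible in step 2 of the algorithm. Hence update $k$ multiplies the total weight by at most $1+\delta Z_k\le e^{\delta Z_k}$. The final total weight is therefore at most $e^{\delta Z}$.

By (10), $\mathbf y^H\mathbf Q_{\mathbf v^\nu}^{-1}\mathbf y\le n^2+n\le4n^2$. So (F4) shows that $y_k\in\mathcal D_{\mathbf v^\nu,k}$ for all $k$. The weight of this expert thus doubles at each of the $N_\nu$ times when $\widehat y_k\notin\mathcal D_{\mathbf v^\nu,k}$, and is otherwise unchanged.

There are at most $(n+1)^d$ nondecreasing sequences of length $n$ in $\{0,\dots,d\}$. Since $2^\nu\le n$, it follows that
$$N_\nu\log2\le\log\big((J+1)|\mathcal V_\nu|\big)+\delta Z\le c\,2^{-\nu}n\log^2n+\delta Z .$$
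Multiply by $2^{\nu+1}/\log2$ and sum over $\nu$. The choice of $\delta$ makes the coefficient of $Z$ exactly one:
$$\sum_{\nu=0}^J2^{\nu+1}N_\nu\le cn\log^3n+Z .\tag{13}$$

Let $\nu(k)$ be the least $\nu$ with $\widehat y_k\in\mathcal D_{\mathbf v^\nu,k}$, and let $\nu(k)=J+1$ if there is none. We have $\mathbf Q_{\boldsymbol\varphi}\succeq\mathbf I/2$, and (10) gives $\mathbf Q_{\mathbf v^\nu}\preceq\exp(2^{\nu+1})\mathbf Q_{\boldsymbol\varphi}$. If $\nu(k)\le J$, then $y_k$ and $\widehat y_k$ lie in a common disc, and (F4) yields
$$1+|y_k-\widehat y_k|^2\le18n^2\rho^2_{\boldsymbol\varphi,k}\exp\big(2^{\nu(k)+1}\big).$$
The same bound holds if $\nu(k)=J+1$, because $|y_k-\widehat y_k|\le2R$ and $\ell\le2^J$.

Finally, $2^{\nu(k)+1}=2+\sum_{\nu<\nu(k)}2^{\nu+1}$, so that
$$\sum_k2^{\nu(k)+1}\le2n+\sum_\nu2^{\nu+1}N_\nu .$$
By (13) and (F4), $\prod_k(1+|y_k-\widehat y_k|^2)\le e^{cn\log^3n+Z}\det\mathbf Q_{\boldsymbol\varphi}$. This is (12).

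**Step 4: Expectation.** Let $\mathbf S'$ be $\mathbf S$ with its diagonal entries rounded up to integer powers of $e$. On $\mathcal G$, the matrix $\mathbf S'$ takes at most $(cn)^n$ values. For each value $\mathbf S_0$,
$$\Pr(\mathbf S'=\mathbf S_0)\le e^n\,\mathbb E\,e^{-\mathbf y^H\mathbf S_0^{-1}\mathbf y}=\frac{e^n\det\mathbf S_0}{\det(\mathbf T+\mathbf S_0)} .$$
On this event, $\det(\mathbf T+\mathbf S)/\det\mathbf S\le e^n\det(\mathbf T+\mathbf S_0)/\det\mathbf S_0$. Hence
$$\mathbb E\Big[\frac{\det(\mathbf T+\mathbf S)}{\det\mathbf S};\,\mathcal G\Big]\le(cn)^n .$$
With (11) and (12), this bounds the contribution of $\mathcal G$ as required.

Outside $\mathcal G$, put $\chi=\mathbf y^H\mathbf T^{-1}\mathbf y>n^2$. Each ratio is at most $2(1+|y_k|^2)\le4e^\ell\chi$. We have $\chi^n\le(4n)^ne^{\chi/4}$, $1\le e^{(\chi-n^2)/4}$ and $\mathbb Ee^{\chi/2}=2^n$. The contribution is therefore at most
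$$(32n)^ne^{n\ell-n^2/4}\le(32n)^ne^{-n\ell}.$$
This suffices, since $\inf_s\sum_j|\log(t_j/s)|\le n\ell$. ∎

### E. Proof of Theorem 2

Scaling the fading is equivalent to scaling the input, so assume that $1\le\bar f\le e^L$. We may also assume that $\langle\log(\bar f/f)\rangle<\infty$ and that $L\ge10$ is an integer. Put $m=L^4$ and $n=L^5$.

*A dominating spectrum with finite memory.* Let $F_d(\omega)=\sup_{|\nu|\le d}\bar f(\omega+\nu)$. Its superlevel sets are those of $\bar f$, extended by $d$ at each end. Thus $F_d$ is unimodal and $\langle\log(F_d/\bar f)\rangle\le Ld/\pi$.

Consider the kernel proportional to $\cos^{2m}(\nu/2)$ with mean one. For $1/L\le|\nu|\le\pi$, it is at most $(2m+1)e^{-L^2/4}\le e^{-L}$. Its convolution $G$ with $F_{1/L}$ is a trigonometric polynomial of degree at most $m$, and $\bar f/2\le G\le F_{2/L}+1$. Hence
$$f+2\le6G\le12F_{2/L}.\tag{14}$$

Let $t_j=12F_{2/L}(\theta_j)$. These numbers satisfy (7) with $\ell=2L$. Since $\log F_{2/L}$ has variation at most $2L$, comparison of a Riemann sum with its integral gives, for every $s>0$,
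$$\Big|\sum_j|\log(t_j/s)|-n\langle|\log(\bar f/s)|\rangle\Big|\le4n .\tag{15}$$

*The gains.* Take $\eta=1$ and divide time into blocks of length $n$. Call the first $n-m$ slots of each block *active*. In these slots use (6) with $r=1$, restarting Algorithm 1 at the beginning of every block. In the other slots put $g_k=0$. For an active slot,
$$|1-g_kh_k|^2\le4e^{|z_k|^2/2}\,Y_k,\qquad Y_k=\frac{1+|y_k-\widehat y_k|^2}{1+|\widehat y_k|^2}.$$

Fix a window of $l$ consecutive slots. Let $\mathcal A$ be the set of active slots in the $b$ blocks that meet it. Absorbing a factor $e^{|z_k|^2/2}$ into the law of $z_k$ doubles its variance and costs a factor $2$. Therefore
$$\mathbb E\prod_{k\in\text{window}}|1-g_kh_k|^2\le8^{bn}\,\mathbb E'\prod_{k\in\text{window}\cap\mathcal A}Y_k ,$$
where under $\mathbb E'$ the vector $(y_k)_{k\in\mathcal A}$ has the covariance $\boldsymbol\Sigma$ given by the spectrum $f+2$.

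*Decoupling the blocks.* Under the spectrum $6G$, active slots in different blocks are uncorrelated. Within a block, their covariance is the leading submatrix of the circulant with eigenvalues $6G(\theta_j)$. This is because the $n$-point Riemann sum is exact for trigonometric polynomials of degree below $n$.

Let $\mathbf T'$ be the leading submatrix of $\mathbf T$ of order $n-m$. By (14), $\boldsymbol\Sigma\preceq\mathbf T'\oplus\dots\oplus\mathbf T'$. Since $\mathbf T\succeq\mathbf I$, inequality (15) with $s=1$ gives
$$\det\mathbf T'\le\det\mathbf T\le e^{n\langle\log\bar f\rangle+4n}.$$
By (F1) and $m(L+2)\le2n$,
$$\det\boldsymbol\Sigma\ge e^{b(n-m)\langle\log(f+2)\rangle}\ge e^{b(n\langle\log f\rangle-2n)}.$$
By (F2), we may therefore treat the blocks as independent $\mathcal{CN}(0,\mathbf T')$ vectors, at a cost of $\exp(n\langle\log(\bar f/f)\rangle+6n)$ per block.

For a block contained in the window, extend its active samples to a $\mathcal{CN}(0,\mathbf T)$ vector. Each of the $m$ missing ratios is at least $1/(1+R^2)$, and $m\log(1+R^2)\le cn$. By Lemma 2 and (15), the block contributes at most $\exp(-nD(\bar f)+cn\log^3L)$. The at most two partial blocks contribute a constant. Altogether,
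$$\mathbb E\prod_{k\in\text{window}}|1-g_kh_k|^2\le M\exp\Big(-l\big[D(\bar f)-\langle\log(\bar f/f)\rangle-c\log^3L\big]\Big),$$
with $M$ independent of the window. Since $|g_k|\le1/2$, Lemma 1 gives the lower bound. The upper bound in (5) is Theorem 1. ∎

### F. Proof of Theorem 3

We first analyze MMSE prediction for an arbitrary spectrum.

**Lemma 3 (MMSE Gains).** *Let $\eta\ge0$ be such that $\sigma_\eta^2=\exp\langle\log(f+\eta)\rangle>0$, and let $y_k=h_k+z_k$ as in Lemma 1. Use (6) with $\widehat y_k=\mathbb E[y_k\mid y_0^{k-1}]$ and $r^2=2\sigma_\eta^2$. Put $\Lambda=\langle\log(1+(f+\eta)/r^2)\rangle$. There is $k_0$ such that every finite set $I$ of slots $k\ge k_0$ satisfies*
$$\mathbb E\prod_{k\in I}|1-g_kh_k|^2\le\big(c\,(2+\Lambda)e^{-\Lambda}\big)^{|I|}.$$

*Proof:* Rescale so that $r=1$. The innovations $e_k=y_k-\widehat y_k$ are independent. By (F1), their variances are at most one from some time $k_0$ on. The $z_k$ are independent with variance $\eta\le\sigma_\eta^2<1$. By (6),
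$$|1-g_kh_k|^2\le\frac{4(1+|e_k|^2)^2(1+|z_k|^2)}{1+|y_k|^2}\le\frac{c\,e^{(|e_k|^2+|z_k|^2)/4}}{1+|y_k|^2}.$$

Express all variables linearly in a standard complex Gaussian vector $\boldsymbol\zeta$. The exponent, summed over $I$, is $\boldsymbol\zeta^H\mathbf M\boldsymbol\zeta$, where $0\preceq\mathbf M\preceq\mathbf I/2$ and $\operatorname{rank}\mathbf M\le2|I|$. Absorbing it into the law costs at most $4^{|I|}$ and increases the covariance of $\boldsymbol\zeta$. By (F1), the new covariance $\boldsymbol\Gamma$ of $(y_k)_{k\in I}$ satisfies $\det(\mathbf I+\boldsymbol\Gamma_{I'})\ge e^{\Lambda|I'|}$ for all $I'\subset I$.

Let the $\tau_k$ be i.i.d. exponential variables of mean one. Under the new law,
$$\mathbb E\prod_{k\in I}\frac1{1+|y_k|^2}=\mathbb E\,e^{-\sum_k\tau_k|y_k|^2}=\mathbb E\,\frac1{\det(\mathbf I+\boldsymbol\Gamma\operatorname{Diag}(\tau_k))}.$$
Let $I'=\{k:\tau_k\ge e^{-\Lambda}\}$. Expanding in principal minors shows that the determinant is at least $\prod_{k\in I'}e^\Lambda\min(\tau_k,1)$. The resulting bound factorizes over $k$. Each factor has expectation at most $e^{-\Lambda}+e^{-\Lambda}(\Lambda+1)$. ∎

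Note also that
$$\Lambda\ge\langle\log^+(f/\sigma_\eta^2)\rangle-\log2 .\tag{16}$$
By monotone convergence, the right side increases to $D_+-\log2$ as $\eta\downarrow0$. In all applications we set $g_k=0$ for $k<k_0$.

*The unrestricted capacities.* In the setting of Theorem 3, the function $\log f-\mathbf 1_{E^c}\log\varepsilon$ stays bounded in $L^1$ as $\varepsilon\to0$. Hence, up to $O(1)$,
$$D=\min(\mu,1-\mu)\log\tfrac1\varepsilon,\qquad D_+=\mu(1-\mu)\log\tfrac1\varepsilon,\qquad\log\sigma^2=(1-\mu)\log\varepsilon .$$
Take $\bar f=\varepsilon+(\sup f_0)\mathbf 1_E$, for which $\langle\log(\bar f/f)\rangle=O(1)$. Theorems 1 and 2 give the first assertion.

*Achievability with MMSE matching.* With $\eta=0$, the gains of Lemma 3 have the form (3). The stability part of Appendix C applies with $\boldsymbol\xi_k=w_k$. Together with (16), it gives $C_{\rm mmse}\ge D_+-\log(2+D_+)-c$.

*Converse for MMSE matching.* The gains in (3) are independent of the initial state and the noise. Thus
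$$\mathbb E|x_n|^2\ge\sigma_x^2|a|^{2n}\,\mathbb E\prod_{k<n}\Psi_k,\qquad\Psi_k=\big|1-\kappa_k\overline{\widehat h_k}h_k\big|^2 .$$
Let $\mathbb Q$ be the stationary Gaussian law with spectrum $\min(f,\sigma^2)$. We keep $\widehat h_k$ and $\kappa_k$ as the same functions of the past. By (F1), (F2) and Jensen's inequality,
$$\log\mathbb E\prod_{k<n}\Psi_k\ge-nD_+-o(n)+\sum_{k<n}\mathbb E_{\mathbb Q}\log\Psi_k .\tag{17}$$

The filters that produce $e_k=h_k-\widehat h_k$ converge in $L^2(f)$ to the innovation filter, whose squared modulus is $\sigma^2/f$. Put $\phi=f/\sigma^2$. As $k\to\infty$,
$$\mathbb E_{\mathbb Q}|h_k|^2=\sigma^2\langle\min(\phi,1)\rangle,\qquad\mathbb E_{\mathbb Q}|e_k|^2\to\sigma^2\langle\min(1/\phi,1)\rangle,$$
$$\limsup|\mathbb E_{\mathbb Q}e_k\bar h_k|\le\sigma^2\langle\min(\phi,1/\phi)^{1/2}\rangle .$$
As $\varepsilon\to0$, we have $\phi\to\infty$ almost everywhere on $E$ and $\phi\to0$ off $E$. The three averages therefore tend to $\mu$, $1-\mu$ and $0$. For small $\varepsilon$ and all large $k$, it follows that
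$$\operatorname{Var}_{\mathbb Q}(\widehat h_k\mid h_k)=\operatorname{Var}_{\mathbb Q}(e_k\mid h_k)\ge\tfrac12(1-\mu)\sigma^2,\qquad\mathbb E_{\mathbb Q}|\widehat h_k|^2\le4\sigma^2 .$$

Because $\kappa_k$ is real,
$$\Psi_k\ge\frac{\big(\operatorname{Im}\big[\overline{\widehat h_k}\,h_k/|h_k|\big]\big)^2}{|\widehat h_k|^2}.$$
Given $h_k$, the numerator is the square of a real Gaussian variable with variance at least $(1-\mu)\sigma^2/4$. Every real Gaussian variable $X$ satisfies $\mathbb E\log X^2\ge\log\operatorname{Var}X-c$, by the bound on its density. Applying Jensen's inequality to the denominator gives $\mathbb E_{\mathbb Q}\log\Psi_k\ge\log(1-\mu)-c$.

For each of the finitely many earlier slots, either $\widehat h_k\equiv0$ and $\Psi_k=1$, or the conditional variance is positive. In both cases $\mathbb E_{\mathbb Q}\log\Psi_k>-\infty$. Now (2) and (17) force $\log|a|^2\le D_+-\log(1-\mu)+c$. ∎

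### G. Proof of Theorem 4

Part (a) follows from Lemmas 1 and 3, inequality (16) with $\eta\downarrow0$, and Theorem 1.

In part (b), statement 1 clearly implies statement 2. If statement 3 fails, then $D(f)<\infty$, and Theorem 1 excludes all plants of sufficiently large spectral radius. Thus statement 2 implies statement 3.

Assume statement 3, and let $(\mathbf A,\mathbf B)$ be stabilizable. The case $\mathbf B=0$ is trivial. After switching off redundant inputs, we may assume that $\mathbf B$ has full column rank. Choose $\mathbf F$ and an operator norm $\|\cdot\|_*$ with $\lambda=\|\mathbf A+\mathbf B\mathbf F\|_*<1$.

Apply Lemma 3 on each subcarrier and put $\mathbf K_k=\operatorname{Diag}(g_{1,k},\dots,g_{N,k})\mathbf F$. Then
$$\|\mathbf A+\mathbf B\mathbf H_k\mathbf K_k\|_*\le\lambda+\beta\sum_i|1-g_{i,k}h_{i,k}| ,$$
where $\beta$ does not depend on $\eta$. Let $d^2=c(2+\Lambda)e^{-\Lambda}$ be the base in Lemma 3. Expand the product of these bounds over a window of $l$ slots. By Minkowski's inequality, Lemma 3 and the independence of the subcarriers, its $L^2$ norm is at most $M(\lambda+\beta Nd)^l$. The constant $M$ accounts for the slots before $k_0$.

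Since $\sigma_\eta\to0$ and $f\not\equiv0$, inequality (16) shows that $\Lambda\to\infty$ as $\eta\downarrow0$. Hence $\lambda+\beta Nd<1$ for small $\eta>0$, and Lemma 1 gives statement 1. ∎
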